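# Short Proofs of Bounds and Optimality for Linear Arrangement Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quilliot and Rebaine gave a Max Cut lower bound for the *Linear Arrangement* Problem. For interval graphs, they also constructed an ordering σ-*bal* that is optimal among the orderings respecting precedence and overlap in a given interval model, and they evaluated its cost. We give short, complete proofs of both theorems. The key observation is that their pairwise rules for σ-*bal* amount to sorting by one integer, the net height known from the theory of ordered sets. Transitivity is then automatic, and the restricted optimality follows from the rearrangement inequality.**

## I. Introduction

Given a simple graph G = (X, E) on n vertices, the *Linear Arrangement* Problem (LAP) asks for a bijection φ: X → {1, …, n} of least total edge length

$$f(G,\varphi)=\sum_{xy\in E}|\varphi(x)-\varphi(y)|.$$

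The problem is NP-hard even on interval graphs [2]. Quilliot and Rebaine [5] obtained two principal results about it. Their Theorem 1 bounds the optimum from below, in every graph, using triangles and local Max Cut values. Their Theorem 5 solves a restriction of LAP to interval graphs and consistent orderings, called CLAP: an explicit relation σ-*bal* is an optimal ordering, its cost equals a constrained version of the lower bound, and this cost is bounded in terms of triangles and strong forks. A later article with Toussaint [6] solves in polynomial time the variant in which only precedence must be respected.

The route to Theorem 5 in [5] passes through a count of forks, a lower bound for CLAP, the solution of a constrained Max Cut problem, and a transitivity lemma showing that the local solutions fit together. Three of these steps are left to the reader. We show instead that σ-*bal* sorts the vertices by an integer h, and that the cost of a consistent ordering is a constant minus Σ h(x)φ(x). This proves optimality with no forks, cuts or check of transitivity. Cuts are needed only for the cost formula, whose statement involves them.

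The ingredients have antecedents. Sorting by net height is known to minimize the total distance between incomparable pairs over the linear extensions of a poset; this idea belongs to Howard, Shull, Streib and Trenk [3] and to Brightwell and Patel [1]. Patel [4] maximized ordered cuts of a poset using differences of degrees, and showed that some ordered cut contains at least half of the comparable pairs. What we add is the identification of σ-*bal* with the net height ordering, and a median argument for the strong fork bound. Our proof of the general lower bound is a trimmed form of the count in [5]. None of the cited results is assumed below. Our comparisons of proofs refer to [5], since only the abstract of [6] was available to us.

Section II fixes notation, and Section III proves the general lower bound. Section IV treats interval graphs; its Theorems 2 and 3 together give every assertion of [5, Theorem 5].

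## II. Notations and definitions

Let σ be a linear ordering of X, with position map φ. A *break* is a triple a σ b σ c with ac ∈ E, and BG(G, σ) is the number of breaks. An edge of length ℓ accounts for ℓ − 1 breaks, so

$$f(G,\varphi)=BG(G,\sigma)+|E|.$$

As in [5], LAP(G) is the minimum of BG(G, σ) over all σ.

Write Tr(G) for the number of triangles. A *fork* is an induced path on three vertices, and its *root* is the vertex of degree two. Let H(x) be the complement of the subgraph induced by the neighbours of x. The edges of H(x) correspond to the forks with root x. We use two counts:

- V(x) = |E(H(x))| − *Max-Cut*(H(x)) is the least number of edges left uncut by a partition of the vertices of H(x) into two parts.
- $u_\sigma(x)$ is the number of edges left uncut when the parts are the vertices before x and the vertices after x in σ.

Parts are allowed to be empty.

## III. The Max Cut lower bound for general graphs

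**Theorem 1** ([5, Theorem 1]): *Every graph G satisfies* $LAP(G)\ge Tr(G)+\sum_x V(x)$.

**Proof:** Fix σ. Call a triple *anchored* if its first or last vertex is adjacent to the other two. The anchored triples are the triangles and the forks whose root is not in the middle. Each is a break, so

$$BG(G,\sigma)\ \ge\ Tr(G)+\sum_x u_\sigma(x). \tag{E1}$$

Finally, $u_\sigma(x)\ge V(x)$ by definition. □

## IV. Interval graphs and consistent orderings

### A. The Problem CLAP and the Relation σ-bal

From now on, G is the intersection graph of given intervals [o(x), d(x)], x ∈ X, with all endpoints distinct. We write:

- x ≪ y (*precedence*) if d(x) < o(y);
- x *Ov* y (*overlap*) if o(x) < o(y) < d(x) < d(y);
- z ⊂ x (*inclusion*) if o(x) < o(z) < d(z) < d(x).

An ordering is *consistent* if it extends both ≪ and *Ov*. One example is σ-*can*, the ordering by increasing left endpoint. **CLAP** asks for a consistent ordering with the fewest breaks.

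For each vertex x, put

$$A_0(x)=\{z: z\ Ov\ x\},\qquad I(x)=\{z:z\subset x\},\qquad B_0(x)=\{z:x\ Ov\ z\},$$

and let Z(x) be their union, the set of neighbours of x that do not contain x. For z ∈ Z(x), put

$$\delta_x^-(z)=|\{t\in Z(x):t\ll z\}|,\qquad \delta_x^+(z)=|\{t\in Z(x):z\ll t\}|.$$

The relation σ-*bal* of [5] decides each pair by one of two rules:

1. If x ≪ y or x *Ov* y, then x comes before y.
2. If z ⊂ x, then z comes before x when $\delta_x^-(z)\le\delta_x^+(z)$, and after x otherwise.

**Remark:** The displayed definitions of ⊂ and *Ov* in [5] contain misprints, which we have corrected to match their use there. Rule 2 is condition (E5) of that paper, with its condition (E6) read as the complementary case.

### B. The Relation σ-bal as a Sort

The *net height* of x is

$$h(x)=|\{t\in X:t\ll x\}|-|\{t\in X:x\ll t\}|.$$

**Lemma 1:** *The relation σ-bal is the ordering by increasing h, with ties broken by increasing right endpoint. In particular, it is a consistent linear ordering.*

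**Proof:** In rule 1, we have o(x) < o(y) and d(x) < d(y). Hence h(x) ≤ h(y), and a tie puts x first.

In rule 2, we have z ⊂ x. The intervals t ≪ z consist of all the intervals t ≪ x, together with those that end between o(x) and o(z). The latter are exactly those counted by $\delta_x^-(z)$. Subtracting the symmetric count on the right gives

$$h(z)-h(x)=\delta_x^-(z)-\delta_x^+(z). \tag{E2}$$

So rule 2 puts z first exactly when h(z) ≤ h(x). The sort does the same, since d(z) < d(x). □

### C. Optimality of σ-bal

**Theorem 2:** *The ordering σ-bal minimizes BG(G, σ) among all linear orderings that extend ≪. In particular, it solves CLAP, and BG(G, σ-bal) ≤ BG(G, σ-can).*

**Proof:** The distances between all pairs of positions add up to $\binom{n+1}{3}$, and the non-edges of G are the pairs x ≪ y. So whenever φ extends ≪,

$$f(G,\varphi)=\binom{n+1}{3}-\sum_{x\ll y}\bigl(\varphi(y)-\varphi(x)\bigr)=\binom{n+1}{3}-\sum_x h(x)\varphi(x).$$

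By the rearrangement inequality, the last sum is largest, over all bijections φ, when the vertices are listed by nondecreasing h. By Lemma 1, σ-*bal* is such a listing and extends ≪. □

### D. Evaluating the Cost of σ-bal

An interval containing x meets every neighbour of x, so it is isolated in H(x). The edges of H(x) are therefore the pairs y ≪ z in Z(x).

Call a partition (A, B) of Z(x) *admissible* if A₀(x) ⊆ A, B₀(x) ⊆ B, and no a ∈ A, b ∈ B satisfy b ≪ a. Call it *feasible* if, in addition, no such pair satisfies b *Ov* a. The feasible partitions are those allowed in the *C-Max-Cut* problem of [5], and CV(x) is the least number of edges of H(x) that a feasible partition leaves uncut.

An edge of H(x), or the corresponding fork with root x, is *strong* if it has an end in I(x). Let s(x) be the number of these edges, and put *Strong-Fork* = Σₓ s(x).

**Theorem 3:** *For an interval graph G with a model as above,*

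$$Tr(G)\ \le\ BG(G,\sigma\text{-}bal)\ =\ Tr(G)+\sum_x CV(x)\ \le\ Tr(G)+\tfrac12\,\textit{Strong-Fork}.$$

**Proof:** Write σ for σ-*bal*. The first inequality follows from (E1).

*The equality.* A break a σ b σ c that is not anchored would satisfy a ≪ b ≪ c, contradicting ac ∈ E. So (E1) is an equality, and it suffices to show that $u_\sigma(x)=CV(x)$.

Let (A, B) be admissible. For an edge y ≪ z of H(x), the quantity $1_B(z)-1_B(y)$ is 1 if the edge is cut and 0 otherwise. Summing over the edges and using (E2), the number of cut edges is

$$\sum_{z\in B}\bigl(\delta_x^-(z)-\delta_x^+(z)\bigr)=c_x+\sum_{z\in B\cap I(x)}\bigl(h(z)-h(x)\bigr),$$

where $c_x$, the contribution of B₀(x), does not depend on the partition. By Lemma 1, the members of I(x) after x in σ are exactly those with h(z) > h(x). Splitting Z(x) at x therefore maximizes this expression. This split is feasible, because σ is consistent. Hence $u_\sigma(x)=CV(x)$, and *every admissible partition leaves at least CV(x) edges uncut*.

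*The last inequality.* It now suffices to find an admissible partition with at most s(x)/2 uncut edges. Choose a point μ inside the interval x, distinct from all endpoints, with half of the endpoints of I(x) on each side. Let P, M and Q consist of the members of I(x) that lie left of μ, contain μ, and lie right of μ, respectively. Then P and Q have the same size p.

Start from the parts A₀(x) ∪ P and Q ∪ B₀(x), and add all of M to one of them, chosen by a fair coin. Every interval in the first part starts before μ, and every interval in the second ends after μ, so the partition is admissible. The sets A₀(x), B₀(x) and M are cliques of G, so they contain no edge of H(x). In particular, edges that are not strong join A₀(x) to B₀(x) and are cut. The strong edges fall into three groups:

- An edge with an end in M is cut with probability 1/2.
- Within P ∪ Q, there are p² cut edges and at most p(p − 1) uncut ones.
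- At least half of the edges between A₀(x) ∪ B₀(x) and P ∪ Q are cut. Indeed, if a ∈ A₀(x) has any edge to P, then a ends before μ, so it has all p edges to Q and at most p to P. The case of B₀(x) is symmetric.

The expected number of uncut edges is thus at most s(x)/2, and one of the two outcomes is the required partition. □

**Corollary 1:** *Given the sorted list of endpoints, σ-bal can be computed in O(n) time. If no interval of the model contains another, then σ-bal = σ-can is optimal for the unrestricted LAP.*

**Proof:** One scan in each direction computes h. Since |h| < n, a stable bucket sort of the vertices, listed by right endpoint, then produces σ-*bal*. If there is no inclusion, only rule 1 applies and there are no strong forks. Theorems 3 and 1 then give BG(G, σ-*can*) = Tr(G) ≤ LAP(G). □

## V. Conclusion

Identity (E2) shows that the local comparisons defining σ-*bal* are differences of a single function on the vertices. This explains why they form a linear ordering, why that ordering solves CLAP, and why it attains all the constrained Max Cut values at once. For general interval graphs, the optimality proved here is among the orderings that extend precedence; the unrestricted optimum may be smaller.
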